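# Smallest Tree Proofs of $\mathcal{EL}$ Instance Queries in Square-Root and Cube-Root Time, with Matching Lower Bounds under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** An answer to an ontology-mediated query can be explained by a proof that follows the construction of a universal model. Alrabbaa, Borgwardt, Koopmann and Kovtunova introduced such proofs and stated that, for instance queries over normalized $\mathcal{EL}$ ontologies, their tree size can be minimized in polynomial time. We show that the existence of a proof of tree size at most $n$, with $n$ in binary, is in fact PSpace-complete in this setting, and we determine how much tractability remains. Up to factors polynomial in the input length, a compressed smallest proof within the bound can be found in time $n^{1/2}$, and a $(1+\varepsilon)$-approximation in time $\varepsilon^{-1/2}$. Here, the top concept needs no proof. If it does not occur, both exponents improve to $1/3$. None of the four exponents can be lowered unless the Strong Exponential Time Hypothesis (SETH) fails.

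## 1 Introduction

The description logic $\mathcal{EL}$ is the basis of the OWL 2 EL profile, and owes its popularity to polynomial-time reasoning [6]. In particular, one can efficiently decide whether an ontology and a set of facts entail an *instance query* $B(a)$. To *explain* such an entailment, one can show the user a proof; see [11] for a survey. Proofs are often displayed as trees, which makes their *tree size* a natural quantity to minimize.

Alrabbaa et al. [2, 3] studied this task for general calculi. If there are only polynomially many possible inferences, a smallest tree can be found in polynomial time by a variant of Dijkstra's algorithm (cf. [10]). For an exponential calculus for $\mathcal{ELI}$, the problem is PSpace-complete. Alrabbaa, Borgwardt, Koopmann and Kovtunova [4, 5] extended the framework to query answers. Their deriver $\mathfrak D_{sk}$ applies Skolemized axioms to ground atoms, so that each proof describes a part of the universal model. For $\mathcal{EL}$, they state that exponential tree size always suffices [4, Lemma 5(3)]. They also state that deciding the existence of a proof of tree size at most $n$ is P-complete for instance queries and NP-complete for conjunctive queries [4, Theorem 10]. Their argument identifies all Skolem terms with the same outermost function symbol. However, the best way to continue a proof at a term depends on how expensive it was to get there.

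**Example 1.** Consider the axioms
$$A\sqsubseteq\exists r.B,\qquad \exists r.B\sqsubseteq E,\qquad A\sqsubseteq C_1,\quad C_1\sqsubseteq C_2,\quad\dots,\quad C_4\sqsubseteq E,$$
and suppose that $A(t)$ has a proof of tree size $k$. The first two axioms prove $E(t)$ with tree size $2k+6$, since both $r(t,f(t))$ and $B(f(t))$ need a copy of the proof of $A(t)$. The other five axioms give tree size $k+10$. The first route is better for $k<4$, and the second for $k>4$.

We show that this effect is strong enough to evaluate quantified Boolean formulas: the size of a subproof can store a truth assignment, and later choices can read it. The problem is therefore PSpace-complete already for instance queries, and smallest trees can be doubly exponential. Hence, Lemma 5(3) of [4] is false, and the two combined complexity upper bounds in its Theorem 10 would imply P = PSpace and NP = PSpace, respectively.

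Our main result says how close one can still get to a polynomial algorithm. We give an exact algorithm whose running time is sublinear in the bound $n$, and a fully polynomial approximation scheme. Under SETH, both have optimal exponents. The exponents depend on whether the ontology uses $\top$ (see Table 1).

**Table 1.** Tree size in $\mathfrak D_{sk}$ for instance queries. Running times omit factors polynomial in the input length, which includes $\log n$.

| | $\mathcal{EL}$ | $\mathcal{EL}$ without $\top$ | |
|---|---|---|---|
| Worst-case tree size | doubly exponential | doubly exponential | Th. 3 |
| Tree size $\le n$? | PSpace-complete | PSpace-complete | Th. 5 |
| Exact algorithm | $n^{1/2}$ | $n^{1/3}$ | Th. 9 |
| $(1+\varepsilon)$-approximation | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/3}$ | Th. 9 |
| Smaller exponents | refute SETH | refute SETH | Th. 6 |

Several of our tools come from other areas. Describing a subcomputation by a function of its input is standard for weighted pushdown systems [12]. Our reduction uses three ideas from the theory of ReLU networks: iterated folding [15], the expression of a square by sawtooth functions [16], and the representation of a network as a difference of convex functions [17]. The way it cancels a square by successive binary choices resembles half-product minimization [7]. Our algorithm uses the classical fact that about $\varepsilon^{-1/2}$ lines approximate a convex curve [8, 13], which we sharpen for the functions that arise without $\top$.

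All proofs are given in the appendix.

## 2 Preliminaries

**Logic.** As in [4], an $\mathcal{EL}$ *TBox* $\mathcal T$ is a finite set of normalized axioms
$$\text{(i) } A\sqsubseteq B,\qquad \text{(ii) } A\sqcap B\sqsubseteq C,\qquad \text{(iii) } \exists r.A\sqsubseteq B,\qquad \text{(iv) } A\sqsubseteq\exists r.B,$$
where $r$ is a role name and $A,B,C$ are concept names, possibly $\top$. An *ABox* $\mathcal A$ is a finite set of facts $A(a)$ and $r(a,b)$. Together they form a *knowledge base* (KB) $\mathcal K$, which is *$\top$-free* if $\top$ does not occur in it. An *instance query* (IQ) is an atom $\mathbf q=B(a)$. We write $N$ for the total size of $\mathcal K$ and $\mathbf q$. Logarithms are binary.

**Proofs.** Axioms are read as rules. Each axiom of form (iv) is Skolemized to $A(x)\to r(x,f(x))\wedge B(f(x))$, with its own function symbol $f$. An inference of $\mathfrak D_{sk}$ takes as premises a rule and the atoms of a ground instance of its body. Its conclusion is one atom of the corresponding instance of the head. The other schemas of [4] deal with equality and with assembling conjunctive queries, and are of no use for IQs in $\mathcal{EL}$.

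A *proof* is a finite acyclic arrangement of inferences with a single final conclusion, whose leaves are rules and facts from $\mathcal K$. Its *tree size* is the number of vertices of its unraveling, including the leaves labeled by rules. Unravelings are proofs as well, so we may assume that proofs are trees. We denote the least tree size of a proof of $\mathbf q$ by $\mathrm{opt}$.

**Remark.** We fix two details.

(a) A body atom $\top(t)$ needs no premise, which is how [4] treats $\exists r.\top\sqsubseteq A$. This convention plays no role for $\top$-free KBs. We assume that $\top$ does not occur in $\mathcal A$, in $\mathbf q$, or as the right-hand side of an axiom of form (i)–(iii).

(b) The two conjuncts in (ii) are distinct, since otherwise the axiom is of form (i).

**Problems.** The decision problem $\mathsf{OP}_{sk}(\mathcal{EL},\mathfrak m_t)$ of [4] takes a KB $\mathcal K$, a query $\mathbf q$ with $\mathcal K\models\mathbf q$, and a number $n>1$ in binary, and asks whether $\mathrm{opt}\le n$. We write $\mathsf{OP}$ for its restriction to IQs.

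The *approximation problem* additionally takes $\varepsilon\in(0,1]$, given as the reciprocal of an integer. One must either return a number $s$ with $\mathrm{opt}\le s\le(1+\varepsilon)\,\mathrm{opt}$, or correctly report that $\mathrm{opt}>n$. For $\varepsilon=1/(n+1)$, this yields $s=\mathrm{opt}$ whenever $\mathrm{opt}\le n$, and so decides $\mathsf{OP}$. The notation $O^*(\cdot)$ hides factors polynomial in $N$, $\log n$ and $\log(1/\varepsilon)$.

Our lower bounds on exponents use the following hypothesis.

> **(H)** There is no $\eta>0$ such that satisfiability of propositional formulas with $v$ variables and $m$ literal occurrences can be decided in time $2^{(1-\eta)v}\,\mathrm{poly}(v+m)$.

SETH [9] implies (H), because it asserts such a bound already for CNFs of bounded clause width. See [1] for a discussion of weaker hypotheses of this kind.

## 3 Measuring Proofs Using Patterns

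We define the *weight* of a proof as its tree size plus 2. A fact then has weight 3, and an omitted premise $\top(t)$ has weight 2. An inference with an axiom of form (i) or (iv) increases the weight by 2. An inference with an axiom of form (ii) or (iii) adds the weights of the two body atoms.

In $\mathcal{EL}$, the only unary atom that a term $f(t)$ receives from its parent is the atom $D(f(t))$ with which it is created. We can therefore describe the reasoning at and below $f(t)$ independently of $t$, as long as we keep the weight $x$ of this atom as a parameter.

**Definition 1.** A *goal* is a pair $(X,C)$, where $X$ is an individual or concept name of $\mathcal K$ and $C$ is a concept name of $\mathcal K$. *Patterns* $\pi$ for goals, and their *costs* $\pi(x)$, are defined inductively as follows.

| | Ingredients | Goal | Cost |
|---|---|---|---|
| (P1) | a concept name $A\ne\top$ | $(A,A)$ | $x$ |
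| (P2) | none | $(X,\top)$ | $2$ |
| (P3) | $C(a)\in\mathcal A$ | $(a,C)$ | $3$ |
| (P4) | $\pi_1$ for $(X,B)$; $B\sqsubseteq C\in\mathcal T$ | $(X,C)$ | $\pi_1(x)+2$ |
| (P5) | $\pi_i$ for $(X,B_i)$, $i=1,2$; $B_1\sqcap B_2\sqsubseteq C\in\mathcal T$ | $(X,C)$ | $\pi_1(x)+\pi_2(x)$ |
| (P6) | $\pi_1$ for $(b,E)$; $r(a,b)\in\mathcal A$; $\exists r.E\sqsubseteq C\in\mathcal T$ | $(a,C)$ | $\pi_1(x)+3$ |
| (P7) | $\pi_1$ for $(X,B)$; $\pi_2$ for $(D,E)$; $B\sqsubseteq\exists r.D,\ \exists r.E\sqsubseteq C\in\mathcal T$ | $(X,C)$ | $y+\pi_2(y)$, where $y=\pi_1(x)+2$ |

The *height* of a pattern is the number of nodes on a longest branch of its syntax tree. For a goal $g$ and $x\ge1$, we write $F_g(x)$ for the least cost at $x$ of a pattern for $g$, or $\infty$ if there is none.

Every cost is a *line* $\alpha+\beta x$ with *intercept* $\alpha\in\mathbb N$ and *slope* $\beta\in\mathbb N$. In (P7), if $\pi_i(x)=\alpha_i+\beta_ix$, then
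$$\alpha=(\alpha_1+2)(1+\beta_2)+\alpha_2,\qquad \beta=\beta_1(1+\beta_2).\tag{1}$$
Hence, $F_g$ is nondecreasing and concave. It is constant if $X$ is an individual name or $\top$.

A pattern can be stored with shared subpatterns, and serves as a compressed proof.

**Lemma 1.** *Every pattern for $(a,B)$ unfolds into a proof of $B(a)$ whose weight is the cost of the pattern. For $\mathbf q=B(a)$, we have $\mathrm{opt}+2=F_{a,B}(1)$. If $\mathcal A=\{A(a)\}$, this value equals $F_{A,B}(3)$.*

Optimal proofs may be very deep, but optimal patterns are not. Let $M$ be the number of goals and $h:=M(M^2+1)$, which is polynomial in $N$.

**Lemma 2.** *If $x\ge1$ is an integer and $\pi$ is a pattern for $g$ with $\pi(x)=F_g(x)$, then $\pi$ has height at most $h$.*

By (1), the cost can roughly be squared at each level of a pattern. A small TBox can force this to happen repeatedly.

**Theorem 3.** *For every $k\ge1$, there is a $\top$-free $\mathcal{EL}$ KB with $4k+1$ axioms and one fact that entails an IQ with $\mathrm{opt}\ge2^{2^k}$. Conversely, every IQ entailed by an $\mathcal{EL}$ KB satisfies $\mathrm{opt}\le2^{2^{\mathrm{poly}(N)}}$.*

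This also locates the gap in the proofs of [4, Lemma 5(3) and Theorem 10]. There, all terms $f(t)$ are replaced by one constant $c_f$. An atom $D(c_f)$ can then be proved via a cheap parent and used below an expensive one, so the translation back to Skolem terms does not preserve tree size.

## 4 Finding Small Tree Proofs in $\mathfrak D_{sk}$

### 4.1 Lower Bounds

All our hardness results follow from one reduction. A proof first descends through $v$ levels of the universal model. On each level, it doubles the current weight and adds one of two constants. The resulting weight $x=\Theta(2^v)$ thus encodes a truth assignment.

At the bottom, we extract the bits of $x$ by iterating the folding map $u\mapsto|u|-c$. Weights cannot be subtracted, so we represent $u$ by the difference of two weights. Each fold doubles these weights, which leads to a total of about $4^v$.

The folds need constants $c$ of order up to $2^v$. With $\top$, these are available directly. Without $\top$, every subproof depends on $x$, and we obtain the constants only together with a summand of order $2^vx$. The total then becomes about $8^v$.

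**Lemma 4.** *Let $\Psi=Q_1z_1\dots Q_vz_v.\,\psi$ be a closed quantified Boolean formula, where $\psi$ is quantifier-free with $m$ literal occurrences. One can compute in polynomial time an $\mathcal{EL}$ KB with a single fact, an entailed IQ, and a number $n$ such that $\Psi$ is true iff $\mathrm{opt}\le n$. There are two variants of the construction:*

1. *the KB uses $\top$, and $n=O(mv^2\,4^v)$ if all $Q_i$ are existential;*
2. *the KB is $\top$-free and its rules are non-recursive, and $n=O(mv^2\,8^v)$ if all $Q_i$ are existential.*

With arbitrary quantifiers, this shows that the PSpace upper bound for Horn-$\mathcal{ALCHOI}$ in [4, Theorem 13] is already attained by IQs in $\mathcal{EL}$.

**Theorem 5.** *$\mathsf{OP}$ is PSpace-complete. Hardness holds for $\top$-free, non-recursive TBoxes and a single fact.*

With existential quantifiers only, we obtain bounds on the exponents. From now on, let $\theta:=1/2$ for the class of all $\mathcal{EL}$ KBs, and $\theta:=1/3$ for the class of $\top$-free ones.

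**Theorem 6.** *Assume (H), which follows from SETH, and let $\eta>0$. For neither class can $\mathsf{OP}$ be solved in time $O^*(n^{\theta-\eta})$, or the approximation problem in time $O^*((1/\varepsilon)^{\theta-\eta})$.*

### 4.2 Matching Upper Bounds

Our algorithm builds patterns bottom-up in $h$ rounds. After each round, it keeps only a few patterns per goal. The advantage of $\top$-free KBs is that intercepts cannot be much larger than slopes.

**Lemma 7.** *Let $\mathcal K$ be $\top$-free and $A$ a concept name. If a pattern for $(A,C)$ has height at most $j$ and cost $\alpha+\beta x$, then $\beta\ge1$ and $\alpha\le(2j+2j^2\log\beta)\,\beta$.*

For large $x$, all competitive lines then have almost the same slope. For small $x$, there are only few integer arguments to consider. Balancing the two cases gives the cube root. For a set $S$ of lines or patterns, we write $S(x)$ for the least value of its members at $x$.

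**Lemma 8.** *Let $S$ be a finite nonempty set of lines and $k,\Gamma\ge1$, $R\ge2$ integers. One can compute a subset $S'\subseteq S$ of size $O(k(\Gamma+\log R))$ such that, for all integers $x\in[1,R]$,*

1. *$S'(x)\le(1+k^{-2})\,S(x)$, and*
2. *$S'(x)\le(1+k^{-3})\,S(x)$ if all lines in $S$ satisfy $\alpha\le\Gamma\beta$.*

*The number of arithmetic operations is linear in $|S|+k(\Gamma+\log R)$, up to a logarithmic factor.*

It remains to control the accumulated error. In (P7), the errors of both subpatterns add up, so a direct induction loses a factor of $2^h$. We avoid this by observing that a step of type (P7) with $\beta_2\ge1$ at least doubles the weight. This lets us charge the error to the logarithm of the weight.

**Theorem 9.** *For both classes, the approximation problem can be solved in time $O^*(\varepsilon^{-\theta})$, and $\mathsf{OP}$ in time $O^*(n^\theta)$. If $\mathrm{opt}\le n$, the algorithms also return a pattern that unfolds into a proof of tree size at most $(1+\varepsilon)\,\mathrm{opt}$ and exactly $\mathrm{opt}$, respectively.*

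## 5 Conclusion

For instance queries in $\mathcal{EL}$, minimizing the tree size of proofs over universal models is PSpace-complete, although entailment is tractable. The hardness comes from tiny relative differences between very large proofs. For the purpose of explanation, much of the tractability stated in [4] therefore survives: within any bound given in binary, a compressed proof within one percent of the optimum can be found in polynomial time. Under SETH, we have determined the exponent of the cost of further precision.

We leave open the optimal exponents for tree-shaped conjunctive queries and for extensions of $\mathcal{EL}$ with nominals. Our results do not concern the data complexity statement in [4, Theorem 10].

## References

[1] A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends. STOC 2016.

[2] C. Alrabbaa, F. Baader, S. Borgwardt, P. Koopmann, A. Kovtunova. Finding small proofs for description logic entailments: Theory and practice. LPAR 2020. arXiv:2004.08311.

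[3] C. Alrabbaa, F. Baader, S. Borgwardt, P. Koopmann, A. Kovtunova. Finding good proofs for description logic entailments using recursive quality measures. CADE 2021. arXiv:2104.13138.

[4] C. Alrabbaa, S. Borgwardt, P. Koopmann, A. Kovtunova. Explaining ontology-mediated query answers using proofs over universal models. RuleML+RR 2022. We use the numbering of the technical report, arXiv:2208.14381.

[5] C. Alrabbaa, S. Borgwardt, P. Koopmann, A. Kovtunova. Finding good proofs for answers to conjunctive queries mediated by lightweight ontologies. DL 2022. arXiv:2206.09758.

[6] F. Baader, S. Brandt, C. Lutz. Pushing the $\mathcal{EL}$ envelope. IJCAI 2005.

[7] T. Badics, E. Boros. Minimization of half-products. Math. Oper. Res. 23(3), 1998.

[8] C. Daskalakis, I. Diakonikolas, M. Yannakakis. How good is the Chord algorithm? SODA 2010. arXiv:1309.7084.

[9] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. J. Comput. Syst. Sci. 62(2), 2001.

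[10] D. E. Knuth. A generalization of Dijkstra's algorithm. Inf. Process. Lett. 6(1), 1977.

[11] P. Koopmann. Explaining reasoning results for description logic ontologies. Reasoning Web 2024/2025, OASIcs 138.

[12] T. Reps, S. Schwoon, S. Jha, D. Melski. Weighted pushdown systems and their application to interprocedural dataflow analysis. Sci. Comput. Program. 58, 2005.

[13] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. Computing 48, 1992.

[14] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. STOC 1973.

[15] M. Telgarsky. Benefits of depth in neural networks. COLT 2016.

[16] D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks 94, 2017.

[17] L. Zhang, G. Naitzat, L.-H. Lim. Tropical geometry of deep neural networks. ICML 2018.

## A Proof Details

### A.1 Measuring Proofs Using Patterns

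**Proof of Lemma 1.** We show the first claim together with the following one. A pattern $\pi$ for $(A,C)$ turns any proof of $A(t)$ of weight $x$ into a proof of $C(t)$ of weight $\pi(x)$. For $A=\top$, no proof of $A(t)$ is needed and $x$ is irrelevant.

We use induction on patterns. Cases (P1)–(P6) follow directly from the rules for weights. In (P7), $\pi_1$ yields a proof of $B(t)$. From it, we obtain $r(t,f(t))$ and $D(f(t))$, each with weight $y$. Then $\pi_2$ yields $E(f(t))$ with weight $\pi_2(y)$, and the axiom $\exists r.E\sqsubseteq C$ yields $C(t)$ with weight $y+\pi_2(y)$. Hence, $\mathrm{opt}+2\le F_{a,B}(1)$.

For the converse, let $\mu$ map each ground atom to the least weight of a proof of it, with $\mu(\top(t))=2$. For an individual name $t$, set $X_t:=t$ and $x_t:=1$. For $t=f(t_0)$, where $f$ belongs to $B\sqsubseteq\exists r.D$, set
$$X_t:=D,\qquad x_t:=\mu(B(t_0))+2=\mu(r(t_0,t)).$$
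We show $F_{X_t,C}(x_t)\le\mu(C(t))$ whenever $x_t$ and $\mu(C(t))$ are finite, by induction on $\mu(C(t))$.

If $C=\top$ or $C(t)\in\mathcal A$, we use (P2) or (P3). Otherwise, consider the axiom in the last inference of a lightest proof.

- For forms (i) and (ii), we apply the induction hypothesis and (P4) or (P5).
- For form (iv), we have $C=X_t$ and $\mu(C(t))=x_t$, and use (P1).
- For form (iii), the body atoms are $r(t,t')$ and $E(t')$. If $r(t,t')\in\mathcal A$, we apply the induction hypothesis and (P6). Otherwise, $t'=f'(t)$ for the function symbol $f'$ of an axiom $B'\sqsubseteq\exists r.D'$, and $\mu(C(t))=x_{t'}+\mu(E(t'))$. By induction, $y:=F_{X_t,B'}(x_t)+2\le x_{t'}$, and
$$F_{D',E}(y)\le F_{D',E}(x_{t'})\le\mu(E(t')).$$
Now (P7) gives the claim.

Finally, let $\mathcal A=\{A(a)\}$. Patterns for $(a,B)$ correspond to those for $(A,B)$ by replacing each use of (P3) with (P1), and the costs agree at $x=3$. ∎

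**Proof of Lemma 2.** We assign an *argument* to each node of the syntax tree of $\pi$. The root has argument $x$. Children inherit the argument $x'$ of their parent, except that the second child in (P7) has argument $\pi_1(x')+2$. The *value* of a node is its cost at its argument.

Values are positive and strictly decrease along each branch. Moreover, if a node is optimal at its argument, then so are its children, because a cheaper child would make the node cheaper. For (P7), this uses that $y+\pi_2(y)$ is strictly increasing in $y$. Thus, a node with goal $g'$ and argument $x'$ has value $F_{g'}(x')$. Since $F_{g'}$ is nondecreasing, we obtain:

$(\ast)$ If a goal occurs twice on a branch, the occurrence farther from the root has a strictly smaller argument.

Call a step on a branch a *drop* if it decreases the argument. A drop leads to the second child in (P7), where $\pi_1(x')+2<x'$. Then $\pi_1$ has slope 0. Being optimal, it has the least cost among all patterns of slope 0 for its goal. The new argument is therefore determined by the goal of $\pi_1$.

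Consequently, there are at most $M^2$ possibilities for the goal and argument directly after a drop. By $(\ast)$, none occurs twice on a branch. The drops thus divide a branch into at most $M^2+1$ segments. Within a segment, arguments do not decrease, so by $(\ast)$ it has at most $M$ nodes. ∎

**Proof of Theorem 3.** Take the fact $A_0(a)$, the query $B_0(a)$, the axiom $A_k\sqsubseteq B_k$, and for $0\le i<k$ the axioms
$$A_i\sqsubseteq\exists r_i.A_{i+1},\qquad \exists r_i.B_{i+1}\sqsubseteq C_i,\qquad C_i\sqsubseteq\exists s_i.A_{i+1},\qquad \exists s_i.B_{i+1}\sqsubseteq B_i.$$
Each goal $(A_i,B_i)$ has exactly one pattern. By (1), its slope $\beta_i$ satisfies $\beta_k=1$ and $\beta_i=(1+\beta_{i+1})^2$. Hence, $\beta_0\ge2^{2^k}$, and Lemma 1 gives $\mathrm{opt}\ge3\beta_0-2\ge2^{2^k}$.

For the upper bound, suppose that $b\ge3$ bounds $\alpha+\beta$ for all patterns of height at most $j$. By Definition 1 and (1), $(b+2)(b+1)\le(b+2)^2-2$ is such a bound for height $j+1$. Starting with $b=3$ for $j=1$, we obtain the bound $5^{2^{j-1}}-2$. Lemmas 1 and 2 now give $\mathrm{opt}\le5^{2^h}$. ∎

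### A.2 Lower Bounds

**Proof of Lemma 4.** We assume that $v\ge2$ and that $\psi$ is in negation normal form with binary connectives. The TBox consists of *blocks* $0,\dots,v$. Block $i$ has an input name $A_i$ and an output name $B_i$. The only fact is $A_0(a)$, and the query is $B_0(a)$.

For a name $U$ of block $i$, we write $[U]$ for $F_{A_i,U}(x)$ and call it the *value* of $U$. The name $A_i$ is never the right-hand side of an axiom of form (i)–(iii), so $[A_i]=x$.

*Step 1: Gadgets.* Given names $U,V$ of block $i$, we can introduce a new name $W$ with any of the following values. Each gadget uses fresh names and is the only source of axioms deriving them, so its value can be read off from Definition 1.

- **Sum:** $[U]+[V]$. Use $U\sqcap V\sqsubseteq W$. Any introduced name can be duplicated by repeating its axioms with a fresh right-hand side, so we can keep the conjuncts distinct. We never add $A_i$ to itself.
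- **Choice:** $\min([U],[V])+2$. Use $U\sqsubseteq W$ and $V\sqsubseteq W$. For $U=V$, this gives $[U]+2$.
- **Multiple:** $d([U]+2)$, for $d\ge1$. Start from $[U]+2$, double repeatedly, and add according to the binary expansion of $d$. This takes $O(1+\log d)$ axioms.
- **Line:** $d(x+2)+2e$, for integers $d\ge1$ and $0\le e\le dv$. Write $e=dj+e'$ with $0\le e'<d$, so that $j\le v$. A chain of axioms of form (i) gives $x+2j$ and $x+2j+2$. Now form $(d-e')(x+2j+2)+e'(x+2j+4)$, omitting the second summand if $e'=0$. This takes $O(v+\log d)$ axioms.
- **Call:** $y+F_{A_{i+1},B_{i+1}}(y)$ with $y=[U]+2$, for $i<v$. Use $U\sqsubseteq\exists r.A_{i+1}$ and $\exists r.B_{i+1}\sqsubseteq W$ with a fresh role name $r$.

The two variants differ only in an offset $Z$ used in block $v$:
$$Z:=4\ \text{ in variant 1},\qquad Z:=2^{v+4}(x+2)\ \text{ in variant 2}.$$
Let $\zeta\in\{0,2^{v+4}\}$ be the slope of $Z$. In both variants, we can construct the value $Z+2e$ for every integer $0\le e\le2^{v+4}$. In variant 1, the multiple gadget applied to $\top$ gives any positive multiple of 4, to which we can add 2. In variant 2, we use the line gadget.

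*Step 2: The invariant.* Let $\xi_i:=10\cdot2^i-7$, so that $\xi_0=3$ and $\xi_{i+1}=2\xi_i+7$. A sequence $\vec s=(s_1,\dots,s_i)\in\{-1,1\}^i$ has the *code*
$$u(\vec s):=\sum_{l=1}^i s_l\,2^{i-l}.$$
It represents the assignment to $z_1,\dots,z_i$ that makes $z_j$ true iff $s_j=s_{j-1}$, where $s_0:=1$. The two extensions of $\vec s$ have the codes $2u(\vec s)\pm1$, and represent the two possible truth values of $z_{i+1}$.

We construct the blocks in the order $i=v,\dots,0$, together with integers $\kappa_i\ge1$, $\lambda_i\ge0$ and $\gamma_i$, such that the following holds.

> $(I_i)$ For every $\vec s\in\{-1,1\}^i$ with code $u$,
> $$F_{A_i,B_i}(\xi_i+u)=-\kappa_iu^2+\lambda_iu+\gamma_i+G_i(\vec s),$$
> where $0\le G_i(\vec s)<\infty$. Moreover, $G_i(\vec s)=0$ iff $Q_{i+1}z_{i+1}\dots Q_vz_v.\,\psi$ is true under the assignment represented by $\vec s$.

*Step 3: Reading the assignment.* Block $v$ contains names with the following values, for $1\le j\le v$:
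$$\begin{aligned}
[S_1]&=2(x+2)+Z, & [P_1]&=Z+2(\xi_v+2),\\
[Y_j^+]&=2([P_j]+2)+Z+2^{v-j+1}, & [Y_j^-]&=2([S_j]+2)+Z+2^{v-j+1},\\
[S_{j+1}]&=[S_j]+[P_j]+Z+6, & [P_{j+1}]&=\min([Y_j^+],[Y_j^-])+2.
\end{aligned}$$
Fix $\vec s\in\{-1,1\}^v$ with code $u$, let $x=\xi_v+u$, and set $u_j:=([S_j]-[P_j])/2$. Then
$$u_1=u,\qquad u_{j+1}=|u_j|-2^{v-j}.\tag{2}$$
The sum $\sum_{l=j}^v s_l2^{v-l}$ has the sign $s_j$. By induction, (2) therefore gives
$$u_j=s_{j-1}\sum_{l=j}^v s_l\,2^{v-l}.$$
In particular, $u_{v+1}=0$. For $j\le v$, we have $u_j>0$ if $z_j$ is true, and $u_j<0$ otherwise.

Next, we introduce a name $C$ with $[C]=\sum_{j=2}^{v+1}[P_j]$, and show that $[C]$ is a quadratic polynomial in $u$. By (2),
$$u_j^2=u_{j+1}^2+2^{v-j+1}u_{j+1}+4^{v-j}.$$
Summing over $j=1,\dots,v$ yields
$$u^2=\sum_{j=2}^{v}2^{v+2-j}u_j+\frac{4^v-1}{3}.\tag{3}$$
From $[S_{j+1}]=2[S_j]-2u_j+Z+6$, we obtain
$$2[S_{v+1}]=2^{v+1}[S_1]+(2^{v+1}-2)(Z+6)-\sum_{j=1}^v2^{v+2-j}u_j.\tag{4}$$
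We also have $[S_{v+1}]=[S_1]+\sum_{j=1}^v[P_j]+v(Z+6)$ and $[P_{v+1}]=[S_{v+1}]$. Thus, $[C]=2[S_{v+1}]-[S_1]-[P_1]-v(Z+6)$. Inserting (4) and (3) gives
$$[C]=-u^2-2^{v+1}u+(2^{v+1}-1)[S_1]-[P_1]+(2^{v+1}-2-v)(Z+6)+\frac{4^v-1}{3}.$$
Since $[S_1]$, $[P_1]$ and $Z$ are affine in $u$, this has the form $-u^2+\lambda^* u+\gamma^*$. The coefficients are integers that do not depend on $\vec s$, and
$$0\le\lambda^*=2^{v+1}-2+(2^{v+2}-4-v)\zeta=O(2^v(1+\zeta)),\qquad \gamma^*=O(4^v(1+\zeta)).$$

*Step 4: Evaluating $\psi$.* For each occurrence of a subformula $\chi$ of $\psi$, we add names $E_\chi$ and $L_\chi$ to block $v$. We ensure that $[L_\chi]\ge[E_\chi]$, with equality iff $\chi$ is true under $\vec s$.

For a literal $\chi$, let $[E_\chi]=[C]$. We define $[L_\chi]$ by the same sum as $[C]$, but replace the summand $[P_{j+1}]$ by $[Y_j^+]+2$ if $\chi=z_j$, and by $[Y_j^-]+2$ if $\chi=\neg z_j$. This has the required property because $[Y_j^-]-[Y_j^+]=4u_j$.

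For $\chi=\chi_1\wedge\chi_2$, let
$$[E_\chi]=[E_{\chi_1}]+[E_{\chi_2}],\qquad [L_\chi]=[L_{\chi_1}]+[L_{\chi_2}].$$
For $\chi=\chi_1\vee\chi_2$, let
$$[E_\chi]=[E_{\chi_1}]+[E_{\chi_2}]+2,\qquad [L_\chi]=\min\big([L_{\chi_1}]+[E_{\chi_2}],\ [E_{\chi_1}]+[L_{\chi_2}]\big)+2.$$
The difference $[L_\chi]-[E_\chi]$ is the sum of the two earlier differences in the first case, and their minimum in the second.

Let $B_v:=L_\psi$. If $\psi$ has $m'<m$ disjunctions, then $[E_\psi]=m[C]+2m'$. Hence, $(I_v)$ holds with $\kappa_v=m$, $\lambda_v=m\lambda^*$ and $\gamma_v=m\gamma^*+2m'$.

*Step 5: Choosing the assignment.* Let $i<v$, assume $(I_{i+1})$, and write $\kappa,\lambda,\gamma$ for its coefficients. For $s\in\{-1,1\}$, we construct the line $2(x+2)+(1+s)$ and apply the call gadget to it. Let $V_s$ be the resulting name.

Consider $\vec s\in\{-1,1\}^i$ with code $u$, and let $x=\xi_i+u$. The argument of the call is $2x+7+s=\xi_{i+1}+2u+s$. Hence,
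$$[V_s]=p(2u+s)+G_{i+1}(\vec s,s),\qquad\text{where } p(w):=-\kappa w^2+(\lambda+1)w+\gamma+\xi_{i+1}.$$
We now make the polynomial parts of the two alternatives equal. Set
$$e:=4\kappa(\xi_i+2)+\lambda+1,\qquad d:=\lceil e/v\rceil.$$
Then $p(2u+1)-p(2u-1)=2(\lambda+1)-8\kappa u=2e-8\kappa(x+2)$. Using the line gadget, we introduce names with
$$[D_{-1}]=[V_{-1}]+d(x+2)+2e,\qquad [D_1]=[V_1]+(d+8\kappa)(x+2).$$
For both values of $s$, this gives
$$[D_s]=p(2u-1)+d(\xi_i+2+u)+2e+G_{i+1}(\vec s,s).$$

If $Q_{i+1}=\exists$, let $[B_i]=\min([D_{-1}],[D_1])+2$. Then $(I_i)$ holds with $G_i(\vec s)=\min_sG_{i+1}(\vec s,s)$ and
$$\begin{aligned}
\kappa_i&=4\kappa,\\
\lambda_i&=2(\lambda+1)+4\kappa+d,\\
\gamma_i&=\gamma+\xi_{i+1}-\kappa-\lambda+d(\xi_i+2)+2e+1.
\end{aligned}\tag{5}$$
If $Q_{i+1}=\forall$, let $[B_i]=[D_{-1}]+[D_1]$. Then $(I_i)$ holds with $G_i(\vec s)=\sum_sG_{i+1}(\vec s,s)$. The coefficients are obtained from (5) by subtracting 2 from $\gamma_i$ and then doubling all three.

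*Step 6: The bound $n$.* In each block, the bit length of the coefficients grows by $O(v)$, so the construction takes polynomial time. In variant 2, the rules are $\top$-free and non-recursive by construction.

By $(I_0)$ and Lemma 1, the query is entailed and $\mathrm{opt}=\gamma_0-2+G_0$, where $G_0\ge0$ vanishes iff $\Psi$ is true. Since $\mathrm{opt}\ge3$, the number $n:=\max(2,\gamma_0-2)$ satisfies $\mathrm{opt}\le n$ iff $\Psi$ is true.

Assume now that all quantifiers are existential, and let $\Lambda:=m4^v(1+\zeta)$. We have $\kappa_i=m4^{v-i}$, $2^v\lambda_v=O(\Lambda)$ and $\gamma_v=O(\Lambda)$. In block $i$, we thus have $e=\lambda_{i+1}+O(\Lambda/2^i)$. By (5) and the choice of $d$,
$$2^i\lambda_i\le\Big(1+\frac1{2v}\Big)\,2^{i+1}\lambda_{i+1}+O(\Lambda).$$
Since $(1+\frac1{2v})^v<2$, it follows that $2^i\lambda_i=O(v\Lambda)$ for all $i$. Hence, $d\le e=O(v\Lambda/2^i)$ in block $i$, and (5) gives $\gamma_i\le\gamma_{i+1}+O(v\Lambda)$. We conclude that $n=O(v^2\Lambda)$. This is $O(mv^24^v)$ for $\zeta=0$, and $O(mv^28^v)$ for $\zeta=2^{v+4}$. ∎

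**Proof of Theorem 5.** Hardness follows from variant 2 of Lemma 4, since the truth of quantified Boolean formulas is PSpace-complete [14].

For membership, let $F^j_g(x)$ be the least cost at $x$ of a pattern for $g$ of height at most $j$. All cost expressions in Definition 1 are monotone. Hence, $F^{j+1}_g(x)$ is the minimum of these expressions over the polynomially many choices of axioms and facts, with each subpattern replaced by the appropriate function $F^j$. We evaluate $F^h_{a,B}(1)$ by this recursion, treating all numbers above $n+2$ as $\infty$. This is safe because each expression is at least as large as all intermediate values it computes. The recursion has depth $h$ and needs $O(\log N+\log n)$ bits per level. By Lemmas 1 and 2, the result is finite iff $\mathrm{opt}\le n$. ∎

**Proof of Theorem 6.** We may assume $\eta<\theta$. Given a propositional formula, we quantify all its variables existentially and apply the appropriate variant of Lemma 4. Then $N$ and $\log n$ are polynomial in $v+m$, and $n=O(mv^2\,2^{v/\theta})$. An algorithm for $\mathsf{OP}$ with running time $O^*(n^{\theta-\eta})$ would decide satisfiability in time $2^{(1-\eta/\theta)v}\,\mathrm{poly}(v+m)$, contradicting (H). The claim for the approximation problem follows by taking $\varepsilon=1/(n+1)$. ∎

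### A.3 Matching Upper Bounds

**Proof of Lemma 7.** Such a pattern uses only (P1), (P4), (P5) and (P7), which shows $\beta\ge1$. We bound $\rho:=\alpha/\beta$ by induction on the height. For (P1), we have $\rho=0$.

Now suppose that the immediate subpatterns have height at most $j$, slopes $\beta_i$ and ratios $\rho_i$. For (P4), we have $\rho\le\rho_1+2$ and $\beta=\beta_1$. For (P5), we have $\rho\le\max(\rho_1,\rho_2)$ and $\beta\ge\beta_1,\beta_2$. In both cases, the bound for $j+1$ follows. For (P7), equation (1) gives $\beta\ge\max(2,\beta_1\beta_2)$, and
$$\rho\le\rho_1+2+\rho_2\le4j+2+2j^2\log\beta\le2(j+1)+2(j+1)^2\log\beta,$$
where the last step uses $\log\beta\ge1$. ∎

**Proof of Lemma 8.** For each real $x\ge1$, fix a line $\ell_x\in S$ with $\ell_x(x)=S(x)$. Its slope $\beta_x$ is nonincreasing in $x$.

Consider an interval $[X,2X]$, and suppose that the slopes $\beta_x$ for $x\in[X,2X]$ lie in an interval of length $\Delta$. We divide each of these two intervals into $k$ equal parts. The *cell* of $x$ is the pair of parts containing $x$ and $\beta_x$. By monotonicity, at most $2k$ cells occur. For each of them, we keep $\ell_{x'}$ for one point $x'$ with this cell. If $x$ has the same cell, then $\ell_{x'}(x')\le\ell_x(x')$ implies
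$$\ell_{x'}(x)-S(x)\le|\beta_{x'}-\beta_x|\,|x-x'|\le\frac{\Delta X}{k^2}.\tag{6}$$

In general, intercepts are nonnegative, so $\beta_xx\le S(x)\le(x/X)\,S(X)$. We can thus take $\Delta=S(X)/X$, and the error in (6) is at most $S(x)/k^2$. Using $X=1,2,4,\dots$ up to $R$ proves Claim 1.

If all lines satisfy $\alpha\le\Gamma\beta$, we proceed differently. We keep $\ell_x$ for every integer $x\le\Gamma k$, and use the intervals with $X=\Gamma k,\,2\Gamma k,\,4\Gamma k,\dots$ up to $R$. Let $\beta^*$ be the least slope in $S$. For $x\in[X,2X]$, we have $\beta_xx\le S(x)\le\beta^*(x+\Gamma)$, and hence
$$\beta^*\le\beta_x\le\beta^*(1+\Gamma/X)\le\beta^*(1+1/k).$$
We can thus take $\Delta=\beta^*/k$. Since $\beta^*X\le S(x)$, the error in (6) is at most $S(x)/k^3$. This proves Claim 2, which implies Claim 1 in this case.

To compute $S'$, we sort the lines by slope, construct their lower envelope, and scan it once from left to right together with the division points. ∎

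**Proof of Theorem 9.** We use the parameters
$$R:=2(n+2),\qquad \Gamma:=2h+2h^2\lceil\log R\rceil,\qquad \delta:=\frac{\varepsilon}{3\Gamma},\qquad k:=\lceil\delta^{-\theta}\rceil.$$

*The algorithm.* For $j=0,\dots,h$, we compute sets $S^j_g$ of patterns for $g$ of height at most $j$, starting from $S^0_g=\emptyset$. A pattern is stored as its line, its last construction step, and pointers to its immediate subpatterns.

In round $j+1$, we first collect *candidates*. These include all patterns (P1)–(P3), and all results of applying (P4) or (P6) to a pattern from round $j$.

For each instance of (P5) or (P7), let $S_1$ and $S_2$ be the sets from round $j$ for its two subgoals. If both are nonempty, we scan their lower envelopes simultaneously. For each $x\ge1$, we combine a best member of $S_1$ at $x$ with a best member of $S_2$ at its argument. This argument is $x$ for (P5), and $y=S_1(x)+2$ for (P7). As it is nondecreasing in $x$, at most $|S_1|+|S_2|$ pairs arise. For every $x\ge1$, some candidate then has the value $S_1(x)+S_2(x)$ or $y+S_2(y)$, respectively.

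We discard all candidates with $\alpha+\beta>R$. If $g$ begins with an individual name, all costs are constant, and $S^{j+1}_g$ consists of a cheapest remaining candidate, if there is one. Otherwise, we obtain $S^{j+1}_g$ from the remaining candidates by Lemma 8. For $\top$-free KBs, Claim 2 of that lemma applies by Lemma 7. In all cases, this selection loses a factor of at most $1+\delta\le4^\delta$ at every integer $x\in[1,R]$.

Each set $S^j_g$ has $O(k\Gamma)$ elements, and all numbers have $O(\log R+\log k+\log\Gamma)$ bits. There are polynomially many rounds, goals and instances of construction steps. The total time is therefore $O^*(k)=O^*(\varepsilon^{-\theta})$.

*The error.* Let $c_j:=4^{j\delta}$ and $p_j:=1+j^2\delta$. For a pattern $\pi$ with cost $\alpha+\beta x$, we define
$$\pi^{[j]}(x):=c_j\,\big(\alpha^{p_j}+\beta^{p_j}x\big).$$

**Claim.** *If $\pi$ is a pattern for $g$ of height at most $j\le h$, and $x\in[1,R]$ is an integer with $\pi^{[j]}(x)\le R$, then $S^j_g(x)\le\pi^{[j]}(x)$.*

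*Proof of claim.* For $j=0$, there is no such pattern. For the step from $j$ to $j+1$, write $c=c_j$, $p=p_j$, $p'=p_{j+1}$, and
$$b:=c\,(\alpha^{p'}+\beta^{p'}x)=4^{-\delta}\,\pi^{[j+1]}(x)\le R.$$
It suffices to find a candidate whose value at $x$ is at most $b$. Such a candidate is not discarded, because $x\ge1$, and the selection then loses at most the factor $4^\delta$.

We use that natural numbers $a,a'$ satisfy $a\le a^p\le a^{p'}$ and $a^{p'}+a'^{\,p'}\le(a+a')^{p'}$. For (P1)–(P3), $\pi$ itself is a suitable candidate. For (P4), (P5) and (P6), these inequalities show that $b$ is at least
$$\pi_1^{[j]}(x)+2,\qquad \pi_1^{[j]}(x)+\pi_2^{[j]}(x),\qquad \pi_1^{[j]}(x)+3,$$
respectively. The induction hypothesis thus applies to the subpatterns and yields the required candidate.

For (P7), we first note that
$$1+c\,\beta_2^{\,p}\le(1+\beta_2)^{p'}.\tag{7}$$
For $\beta_2=0$, this is an equality. For $\beta_2\ge1$, it follows from $(1+\beta_2)^p\ge1+\beta_2^{\,p}$ and $(1+\beta_2)^{p'-p}\ge2^{(2j+1)\delta}\ge c$.

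Let $Y:=c\,\big((\alpha_1+2)^p+\beta_1^{\,p}x\big)\ge\pi_1^{[j]}(x)+2$. By (7) and (1),
$$\begin{aligned}
Y+\pi_2^{[j]}(Y)&=(1+c\,\beta_2^{\,p})\,Y+c\,\alpha_2^{\,p}\\
&\le c\,\Big(\big((\alpha_1+2)(1+\beta_2)\big)^{p'}+\alpha_2^{\,p'}+\beta^{p'}x\Big)\ \le\ b\ \le\ R.
\end{aligned}$$
The induction hypothesis thus applies to $\pi_1$ at $x$. It shows that the integer $y:=S_1(x)+2$ is at most $Y$. Hence, it also applies to $\pi_2$ at $y$, and we obtain a candidate of value $y+S_2(y)\le Y+\pi_2^{[j]}(Y)\le b$. This proves the claim.

*The result.* Let $\mathbf q=B(a)$ and suppose that $\mathrm{opt}\le n$. By Lemmas 1 and 2, there is a pattern $\pi$ for $(a,B)$ of height at most $h$ and constant cost $w=\mathrm{opt}+2$. We have
$$\pi^{[h]}(1)=w\cdot2^{\delta(2h+h^2\log w)}\le w\cdot2^{\varepsilon/3}\le(1+\varepsilon/3)\,w\le R.$$
By the claim, $S^h_{a,B}$ contains a pattern of cost at most $(1+\varepsilon/3)\,w$. Since $w\le3\,\mathrm{opt}$, it unfolds into a proof of tree size at most $(1+\varepsilon)\,\mathrm{opt}$.

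The algorithm computes $s:=S^h_{a,B}(1)-2$, where $s=\infty$ if the set is empty. By Lemma 1, we always have $s\ge\mathrm{opt}$. If $s>(1+\varepsilon)n$, the algorithm reports $\mathrm{opt}>n$, which is correct by the above. Otherwise, it returns $s$ and the corresponding pattern. Then $s\le(1+\varepsilon)\,\mathrm{opt}$ holds by the above if $\mathrm{opt}\le n$, and trivially if $\mathrm{opt}>n$.

Taking $\varepsilon=1/(n+1)$ gives the exact algorithm with running time $O^*(n^\theta)$. ∎
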